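# The least favorable measurement correlations in visual search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ideal-observer models of visual search usually take measurement noise to be independent, or else *uniformly* correlated, with one coefficient shared by all pairs of stimuli. We ask which of all possible correlation matrices is the most harmful. We assume Gaussian noise of equal variance at the $N$ locations, randomly placed targets, and an observer who knows the correlations.

For one known target among fixed, identical distractors, exactly one correlation matrix maximizes the error, and it is uniform. This holds for every $N\ge2$. It can fail with several targets, but is restored approximately in large displays. For every correlation matrix there is a uniform one that gives at least as large an error, up to $O(N^{-1/12}\log^{1/4}N)$, in all tasks where an exchangeable pattern must be told from a constant one. Uniform correlations are also least favorable when any number of targets replace variable, equicorrelated Gaussian distractors, in the limit $N\to\infty$ with the noise level and distractor statistics fixed.

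## 1. Introduction

The classical theory of detecting a target at an unknown location assumes that the locations are measured independently (Peterson et al., 1954; Nolte and Jaarsma, 1967). Bhardwaj et al. (2015) dropped this assumption and found that measurement correlations can raise or lower performance, depending on the stimuli and the task. To keep the ideal observer tractable, they gave every pair of measurements the same correlation, and they left heterogeneous correlations unexamined. Their family is one line in a set of dimension $N(N-1)/2$. How much worse can performance be elsewhere in that set?

For some measures of performance the answer follows from convexity. Linear Fisher information and Gaussian mutual information are convex in the noise covariance (Diggavi and Cover, 2001; Hu et al., 2014). In a symmetric problem, averaging over permutations then shows that they are minimized by uniform correlations. The probability of error in search has no corresponding concavity, and we will see that its maximizer need not be symmetric.

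The closest results on error probabilities concern sparse signals. Hall and Jin (2010) observed that whitening strengthens isolated signals. They showed that independent noise is the hardest case at the level of the asymptotic detection boundary, for $N^{1-\beta}$ signals with $\beta>1/2$ and under structural conditions on the correlations, such as off-diagonal decay. Kotekal and Gao (2021) found minimax rates for uniform and grouped correlations, and Chhor et al. (2022) discuss the obstacles to treating a general covariance. For arbitrary correlations, sharp bounds are known on the false alarm rate of tests based on the largest measurement (Jin et al., 2026; Mulgund, 2026). These concern a fixed statistic, whereas the ideal decision variable changes with the correlations.

Here we compare the ideal observer's error over all correlation matrices, including singular ones. For a single known target among fixed, identical distractors, the worst case is exactly uniform. Our main result extends this, up to an additive error that vanishes as $N$ grows, to the detection of any exchangeable pattern. It requires no sparsity of the pattern and no structure in the correlations. Finally, we treat the task of Bhardwaj et al. (2015), where the decision regions are not convex, in the limit of large $N$ with fixed noise level and distractor statistics.

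## 2. Model description

An observer sees $N\ge2$ stimuli $s=(s_1,\dots,s_N)$ and reports whether targets are present ($T=1$) or absent ($T=0$). Targets are present with probability $p\in(0,1)$. The measurements are
$$x=s+\xi,\qquad \xi\sim\mathcal N(0,\sigma_x^2R),\tag{2.1}$$
where $\sigma_x>0$ and $\xi$ is independent of $(T,s)$. The matrix $R$ is any correlation matrix, that is, any positive semidefinite matrix with unit diagonal. We write $\mathcal E(R)$ for the error probability of the ideal observer, who knows $R$ and the stimulus distributions.

Let $\mathbf 1$ be the vector of ones, $\mathbf 1_L$ the indicator of a set $L$, and $e_i$ the standard basis vectors. A bar denotes the mean of the entries of a vector, and $P=I-\mathbf 1\mathbf 1^\top/N$ subtracts this mean. The uniform correlation matrices are
$$U_\rho=(1-\rho)I+\rho\mathbf 1\mathbf 1^\top,\qquad -\tfrac1{N-1}\le\rho\le1 .$$
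We consider three kinds of task. The target set $L$ is always uniformly distributed over the sets of $n$ locations.

**The classical task.** Distractors have value $0$ and targets have a known value $\mu\ne0$, so that $s=T\mu\mathbf 1_L$.

**Shift tasks.** More generally, let $s=\theta+y$, where $y\sim\mathcal N(0,c_sI)$ is independent of everything else and $c_s\ge0$.

- When $T=0$, the pattern is constant: $\theta=m\mathbf 1$, where $m$ has any distribution.
- When $T=1$, the pattern $\theta$ has any *exchangeable* distribution, meaning one that is invariant under permutations of the locations.

The number, signs and strengths of the targets may thus be random and dependent.

**The replacement task** (Bhardwaj et al., 2015). Distractors are Gaussian with variance $\sigma_s^2$ and common correlation $\rho_s\in[0,1]$. Equivalently, $s_j=m+y_j$ with $m\sim\mathcal N(0,\rho_s\sigma_s^2)$ and $c_s=(1-\rho_s)\sigma_s^2$. When $T=1$, the stimuli in $L$ are replaced by the target value $0$. For $\rho_s=1$ this is a shift task. For $\rho_s<1$ it is not, because a target removes variability from the display.

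Throughout, $\sigma^2=c_s+\sigma_x^2$.

## 3. Results

We never evaluate the ideal decision variable for a general $R$. Instead, we let the observer filter the measurements, add noise, and apply a rule designed for uniform correlations. The error of any such procedure is an upper bound on $\mathcal E(R)$. The longer proofs are in the appendices.

### 3.1 Single target, $n=1$

**Theorem 1.** *Consider the classical task with $n=1$, and any $N\ge2$, $\mu\neq0$, $\sigma_x$ and $p$. Exactly one correlation matrix maximizes $\mathcal E$. It equals $U_{\rho_*}$ for some $\rho_*\in(-\frac1{N-1},1)$.*

The worst case can therefore be found by a search over one parameter. The proof (Appendix A) gives more. For every $R$, a linear filter and added noise let the observer reuse the decision rule for $U_{\rho_*}$, with the same false alarm rate and at least the same hit rate *at every location*.

An exact comparison also holds with variable distractors if the noise is homogeneous across locations. An example is noise whose correlations depend only on distance around a circular display.

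**Proposition 2.** *Consider a shift task in which $\theta=m'\mathbf 1+d\,e_i$ when $T=1$, where $(m',d)$ has any distribution and $i$ is uniform and independent of it. Suppose that all rows of $R$ have the same sum, and let $\rho$ be its mean off-diagonal entry. Then $\mathcal E(R)\le\mathcal E(U_\rho)$.*

This includes the replacement task with one target and identical distractors. The proof is in Appendix B.2.

### 3.2 Multiple targets, $n>1$

With several targets, noise that is shared within a cluster can imitate all of them at once.

**Proposition 3.** *Consider the classical task with $2\le n<N$. Let $R$ make the first $n$ measurements perfectly correlated, with all other correlations zero. Then $\mathcal E(R)/\sup_\rho\mathcal E(U_\rho)\to\infty$ as $|\mu|/\sigma_x\to\infty$.*

*Proof.* Take $\sigma_x=1$ and $\mu>0$, and let $M=\binom Nn$. Under $R$, telling $L=\{1,\dots,n\}$ from target absence is the same as telling $\mathcal N(\mu,1)$ from $\mathcal N(0,1)$. Hence $\mathcal E(R)\ge2\min(1-p,p/M)\,\Phi(-\mu/2)$, where $\Phi$ is the normal distribution function.

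For uniform correlations, the Cauchy–Schwarz inequality gives
$$\mathbf 1_L^\top U_\rho^{-1}\mathbf 1_L=\frac{n(N-n)}{N(1-\rho)}+\frac{n^2}{N(1+(N-1)\rho)}\ \ge\ q:=\frac{\big(n+\sqrt{n(N-n)(N-1)}\big)^2}{N^2}>1 .$$
Testing each set $L$ separately yields $\mathcal E(U_\rho)\le M\,\Phi(-\mu\sqrt q/2)$, and the error vanishes at the two extreme values of $\rho$. Since $q>1$, the ratio diverges. ∎

### 3.3 Larger number of stimuli

In large displays, the additional error caused by nonuniform correlations is small in every shift task.

**Theorem 4.** *There is an absolute constant $C_0$ with the following property. For every $N\ge2$, $\sigma_x>0$, $c_s\ge0$ and correlation matrix $R$, there is a $\rho\in[0,1)$ such that*
$$\mathcal E(R)\le\mathcal E(U_\rho)+\varepsilon_N,\qquad \varepsilon_N=C_0N^{-1/12}(\log N)^{1/4},\tag{3.1}$$
*for all shift tasks with this $c_s$ and all $p$. With $\delta=N^{-1/3}$, one can take*
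$$\rho=\frac1{1+\delta}\ \min_{w\cdot\mathbf 1=1}\Big\{w^\top Rw+\frac{c_s+\delta\sigma^2}{\sigma_x^2}\,\big|w-\tfrac1N\mathbf 1\big|^2\Big\}.\tag{3.2}$$

By Proposition 3, the term $\varepsilon_N$ cannot be deleted. The coefficient in Eq. (3.2) measures the noise that survives the best weighted average, and it does not depend on the pattern to be detected.

The proof (Appendix B) has three steps:

1. The observer computes $w\cdot x$ and subtracts it from each measurement. This removes roughly a fraction $\rho$ of the measurement noise variance at every location.
2. From each residual, the observer subtracts the others, weighted by half their correlations with it. After a truncation of the spectrum, this filter preserves the signal at each location and leaves noise that is no larger than white noise.
3. The filter also spreads each signal to other locations. This crosstalk need not be small. However, the miss probability is a monotone function of a concave one, so crosstalk can increase it only through its component along one gradient. Random placement makes that component small.

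It follows that, up to $\varepsilon_N$, correlations cost no more than discarding the sample mean. Let $\mathcal E_{\rm diff}$ be the error of an ideal observer who has *independent* noise but sees only $Px$.

**Corollary 5.** *In every shift task and for every $R$, we have $\mathcal E(R)\le\mathcal E_{\rm diff}+\varepsilon_N$. If $m=0$, then also*
$$\mathcal E(R)\le\mathcal E(I)+\varepsilon_N+\mathbb E\big[\min(1,\sqrt N|\bar\theta|/\sigma)\,\big|\,T=1\big].\tag{3.3}$$

*Proof.* Under $U_\rho$ with $\rho\ge0$, the noise in $Px$ has covariance $(\sigma^2-\rho\sigma_x^2)P\preceq\sigma^2P$. Hence $\mathcal E(U_\rho)\le\mathcal E_{\rm diff}$. Now let $m=0$ and $R=I$, and replace $\bar x$ by an independent $\mathcal N(0,\sigma^2/N)$ variable. This preserves the law of $x$ when $T=0$. When $T=1$, it changes the law by at most the last term of Eq. (3.3) in total variation. ∎

In the sparse regime of Hall and Jin (2010), $\sqrt N\bar\theta\to0$. Independent noise is therefore asymptotically the hardest case there among all correlation matrices. The comparison holds for the error probability itself, including on the detection boundary.

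### 3.4 Targets that replace variable distractors

Theorem 4 covers the replacement task when $\rho_s=1$. When $\rho_s<1$, the convexity used in step 3 is lost, and we instead identify the limiting decision problem.

Let $H_k$ be the Hermite polynomials, orthonormal for $\mathcal N(0,1)$. For $0\le\rho<1$, set
$$c=\sigma^2-\rho\sigma_x^2,\qquad d_k(m)=(c_s/c)^{k/2}H_k(-m/\sqrt{c_s}).$$
Let $\mathcal E_\infty(\rho,t)$ be the error of an ideal observer who sees
$$u=m+z\qquad\text{and}\qquad G_k+T\,t\,d_k(m),\quad k=2,3,\dots\tag{3.4}$$
Here $z\sim\mathcal N(0,\rho\sigma_x^2)$ and the $G_k\sim\mathcal N(0,1)$ are independent of each other and of $(m,T)$. We set $\mathcal E_\infty(\rho,\infty)=0$, and write $\bar\rho(R)=\mathbf 1^\top R\mathbf 1/N^2$ for the mean correlation.

**Theorem 6.** *In the replacement task, fix $\sigma_s,\sigma_x>0$, $0\le\rho_s<1$ and $p$. Let $N\to\infty$, with arbitrary numbers of targets $1\le n_N\le N$ and arbitrary correlation matrices $R_N$.*

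*(a) If $\bar\rho(R_N)\to\rho<1$, then $\limsup\,[\mathcal E(R_N)-\mathcal E(U_\rho)]\le0$.*

*(b) In all cases, $\limsup\,[\mathcal E(R_N)-\sup_{0\le\rho<1}\mathcal E(U_\rho)]\le0$. If $\rho_s=0$, the supremum can be replaced by $\mathcal E(I)$.*

*(c) If $n_N/\sqrt N\to t\in[0,\infty]$ and $0\le\rho<1$, then $\mathcal E(U_\rho)\to\mathcal E_\infty(\rho,t)$.*

The proof is in Appendix C. In Eq. (3.4), $u$ is the common level of the measurements, and the other terms describe their variance, skewness and higher moments. Uniform correlations have two opposite effects. They decrease $c$, which strengthens every moment signal. They also obscure $m$, so that the observer is less sure which moments to expect. With uncorrelated distractors $m=0$, and only the benefit remains.

A finite display shows how severe the loss of the common level can be. Take $n=1$ and $\rho_s=1/2$. The target's offset from the distractor mean is $-m$, which has the same distribution as a distractor's offset $y_j$ and is independent of the other offsets. Hence $Px$ has *exactly the same law* whether or not the target is present. As the variance of an added common noise grows, performance falls to chance. For $p=1/2$, this happens at no other $\rho_s$, since the variance of $x_1-x_2$ then depends on $T$. This offers an explanation for the dip at intermediate $\rho_s$ that Bhardwaj et al. (2015) observed numerically.

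## 4. Discussion

Uniform correlations were introduced into models of search for tractability. Our results give them a second role: in the settings above, they bound the error under every other correlation structure, exactly or asymptotically. Corollary 5 resembles the finding of Moreno-Bote et al. (2014) that linear Fisher information is limited only by noise along the signal direction. In search the signal direction changes from trial to trial, and only its component along $\mathbf 1$ is shared by all placements of the targets.

The results have several limitations. The observer must know $R$, the noise must be Gaussian with equal variances, and target positions must be exchangeable. The rate in Eq. (3.1) is slow, and we do not claim that it is sharp. For displays of a few items, only the exact results are informative. In particular, for the replacement task with one target and $\rho_s=0$, we have not determined whether independent noise is exactly the worst case at every $N$.

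## Appendix A. Derivation of Theorem 1

We construct a saddle point between the noise and the decision rule, as is usual in robust detection (Verdú and Poor, 1984). Mulgund (2026) also combines first-order conditions with log-concavity, in a different extremal problem. The step specific to our problem is the following lemma.

### A.1 A filter that works at every location

**Lemma A.** *For any correlation matrices $U$ and $R$, there is a matrix $F$ with $FRF^\top\preceq I$ and $(U^{3/2}F)_{ii}\ge1$ for all $i$.*

*Proof.* Write $\|X\|_r$ for the $\ell^r$ (quasi-)norm of the singular values of $X$. We use two known inequalities:

- Hölder's inequality, $\|XY\|_{2/3}\le\|X\|_2\|Y\|_1$ (Horn and Johnson, 1991, §3.3).
- The Araki–Lieb–Thirring inequality, $\operatorname{tr}(Y^rX^rY^r)\le\operatorname{tr}[(YXY)^r]$ for $X,Y\succeq0$ and $0<r\le1$ (Araki, 1990).

Let $S$ be the set of vectors that are bounded above, entry by entry, by the diagonal of $U^{3/2}F$ for some $F$ with $FRF^\top\preceq I$. These matrices $F$ form the sum of a compact convex set and the linear space $\{F:FR=0\}$. Thus $S$ is the sum of a compact convex set and a polyhedral cone, and so is closed and convex.

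Suppose that $\mathbf 1\notin S$. Separation gives a nonzero diagonal matrix $\Lambda\succeq0$ with
$$\sup_F\operatorname{tr}(\Lambda U^{3/2}F)<\operatorname{tr}\Lambda.\tag{A.1}$$
Let $R_\epsilon=R+\epsilon I$. The choice $F=OR_\epsilon^{-1/2}$ is allowed for every orthogonal $O$, so the supremum is at least $\|R_\epsilon^{-1/2}\Lambda U^{3/2}\|_1$. Araki's inequality with $r=1/3$, followed by Hölder's, gives
$$(\operatorname{tr}\Lambda)^{3/2}=\big(\operatorname{tr}U^{1/2}\Lambda U^{1/2}\big)^{3/2}\le\|\Lambda^{3/2}U^{3/2}\|_{2/3}\le\|\Lambda^{1/2}R_\epsilon^{1/2}\|_2\,\|R_\epsilon^{-1/2}\Lambda U^{3/2}\|_1 .$$
The first factor on the right equals $\sqrt{(1+\epsilon)\operatorname{tr}\Lambda}$. The supremum is therefore at least $\operatorname{tr}\Lambda/\sqrt{1+\epsilon}$ for every $\epsilon>0$, contradicting Eq. (A.1). ∎

### A.2 The worst uniform correlation

Take $\sigma_x=1$ and $\mu>0$. For $-\frac1{N-1}<\rho<1$, whitening turns a target at location $i$ into the shift $v_i=\mu U_\rho^{-1/2}e_i$. With $\varphi$ the standard normal density on $\mathbb R^N$,
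$$\mathcal E(U_\rho)=\int\min\Big\{(1-p)\varphi(z),\ \frac pN\sum_i\varphi(z-v_i)\Big\}\,dz.\tag{A.2}$$
This is positive and continuous in $\rho$. It tends to $0$ at both ends of the interval, where $|v_i|\to\infty$. Fix a maximizer $\rho_*$, put $U=U_{\rho_*}$, and use the corresponding $v_i$. The observer reports absence on
$$K=\Big\{z:\ \frac pN\sum_ie^{v_i\cdot z-|v_i|^2/2}\le1-p\Big\}.$$
This set is convex and permutation invariant. It has nonempty interior because the $v_i$ form a basis.

Let $h(v)=\int_K\varphi(z-v)\,dz$. This function is positive, real analytic and log-concave (Prékopa, 1973). In fact, $\log h$ is *strictly* concave. If it were affine on a segment, it would be affine on the whole line through it, and hence constant there because $h\le1$. But $K$ lies in a half-space $\{v_i\cdot z\le\text{const}\}$ for each $i$, so $h\to0$ in at least one direction along every line.

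Let $\Gamma$ be the matrix with columns $-\nabla\log h(v_i)$. By symmetry, $h(v_i)=h_0$ does not depend on $i$, and $\Gamma$ commutes with all permutation matrices. Thus $\Gamma=\gamma_1P+\gamma_2(I-P)$ for some scalars $\gamma_1,\gamma_2$.

The two terms in Eq. (A.2) agree only on a null set. By dominated convergence, we may therefore differentiate in $\rho$ or $\mu$ with $K$ held fixed:
$$d\mathcal E=-\frac{ph_0}{N}\operatorname{tr}\big[\Gamma\,d(\mu U_\rho^{-1/2})\big].$$
The derivative in $\rho$ vanishes at $\rho_*$, which gives $\gamma_1(1-\rho_*)^{-3/2}=\gamma_2(1+(N-1)\rho_*)^{-3/2}$. Equivalently,
$$\Gamma=\kappa U^{3/2}\tag{A.3}$$
for a scalar $\kappa$. The derivative in $\mu$ is then $-ph_0\kappa$. The error cannot increase with $\mu$, since a weaker target can be simulated by rescaling and adding noise. Hence $\kappa\ge0$.

### A.3 Comparison with an arbitrary matrix

Given $R$, take $F$ from Lemma A. The observer adds independent $\mathcal N(0,I-FRF^\top)$ noise to $Fx$ and reports absence if the result lies in $K$. The false alarm rate is the same as under $U$. A target at $i$ is missed with probability $h(\mu Fe_i)$. The tangent inequality at $v_i$ and Eq. (A.3) give
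$$\log h(\mu Fe_i)\le\log h_0-\kappa\mu\big[(U^{3/2}F)_{ii}-U_{ii}\big]\le\log h_0 .$$
Therefore $\mathcal E(R)\le\mathcal E(U)$.

If equality holds, strict concavity forces $\mu Fe_i=v_i$ for all $i$. Then $F=U^{-1/2}$, so $R\preceq U$. The two matrices have the same trace, and hence $R=U$. ∎

## Appendix B. Analysis of shift tasks

### B.1 The decision region under uniform correlations

Under $U_\rho$, set
$$c=\sigma^2-\rho\sigma_x^2,\qquad \beta=\rho\sigma_x^2+c/N,\qquad \vartheta=P\theta/\sqrt c,$$
and suppose that $c>0$. The measurements are equivalent to the pair
$$u=\bar x\sim\mathcal N(\bar\theta,\beta),\qquad r=Px/\sqrt c\sim\mathcal N(\vartheta,P),$$
whose components are independent given $\theta$. Let $q_0,q_1$ be the densities of $u$ given $T=0,1$, with respect to a common measure. The ideal observer reports absence when $r$ lies in
$$K_u=\Big\{r\perp\mathbf 1:\ p\,q_1(u)\,\mathbb E\big[e^{\vartheta\cdot r-|\vartheta|^2/2}\,\big|\,u,T=1\big]\le(1-p)\,q_0(u)\Big\}.$$
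This set is convex, as is usual for Bayes tests in exponential families (Birnbaum, 1955). It is permutation invariant because $\theta$ is exchangeable. For $v\perp\mathbf 1$, let $h_u(v)$ be the $\mathcal N(v,P)$ probability of $K_u$. We need two properties of $h_u$.

First, $h_u$ is log-concave and permutation invariant. As in Mudholkar (1966), it follows that
$$h_u(v')\le h_u(v)\quad\text{if $v$ is in the convex hull of the permutations of $v'$.}\tag{B.1}$$

Second, unless $h_u$ is identically $0$ or $1$, the function $g_u=\Phi^{-1}\circ h_u$ is smooth. It is concave by Ehrhard's (1983) inequality for convex sets, and $1$-Lipschitz by the Neyman–Pearson lemma. Put $v=\nabla g_u(\vartheta)$, so that $v\perp\mathbf 1$ and $|v|\le1$. For a permutation $\pi$, the gradient at $\pi\vartheta$ is $\pi v$. Since $\Phi$ is $1$-Lipschitz,
$$h_u(\vartheta')\le h_u(\vartheta)+|\pi v\cdot(\vartheta'-\pi\vartheta)|\qquad\text{for all }\pi\text{ and all }\vartheta'\perp\mathbf 1.\tag{B.2}$$
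If $h_u$ is constant, this holds with $v=0$.

Our filters use the function $a(\lambda)=\max\{0,(3-\lambda)/2\}$. For $\lambda\ge0$ it satisfies
$$\lambda\,a(\lambda)^2\le1,\qquad (3-\lambda)/2\le a(\lambda)\le3/2.\tag{B.3}$$

### B.2 Proof of Proposition 2

If $c=0$, then $R=U_1$ and there is nothing to prove. Otherwise let $C=c_sI+\sigma_x^2R$, which commutes with $P$. Given $\theta$, the mean $\bar x$ is independent of $Px$ and has the same law as under $U_\rho$.

Let $A=a(C/c)$. By Eq. (B.3), the observer can add noise to $APx/\sqrt c$ to make its noise covariance equal to $P$. On target-present trials the mean of the result is $(d/\sqrt c)APe_i$.

Averaging $APe_i$ over the permutations that fix $i$ gives $\kappa_iPe_i$, where
$$\kappa_i=\frac{Pe_i\cdot APe_i}{|Pe_i|^2}\ge\frac32-\frac{Pe_i\cdot CPe_i}{2c\,|Pe_i|^2}=1 .$$
The last equality uses the equal row sums. Averaging over all permutations gives $0$. Hence $Pe_i$ lies in the convex hull of the permutations of $APe_i$. By Eq. (B.1), the rule $K_u$ misses no more often than under $U_\rho$, and its false alarm rate is unchanged. ∎

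### B.3 Random permutations

Write $(N)_j=N(N-1)\cdots(N-j+1)$, and let $\|\cdot\|_F$ be the Frobenius norm.

**Lemma B.** *Let $N\ge4$, let $v,\vartheta\perp\mathbf 1$, and let $\pi$ be a uniform random permutation. For every vector $w$ and every matrix $B$ with zero diagonal,*
$$\mathbb E(w\cdot\pi\vartheta)^2\le\frac{|w|^2|\vartheta|^2}{N-1},\qquad \mathbb E(\pi v\cdot B\pi\vartheta)^2\le\frac{16\,\|B\|_F^2\,|v|^2|\vartheta|^2}{N(N-1)}.$$

*Proof.* The vector $\pi\vartheta$ has mean zero and covariance $|\vartheta|^2P/(N-1)$, which gives the first bound.

For the second, take $|v|=|\vartheta|=1$. Consider the symmetric matrix indexed by pairs $i\ne j$ and $k\ne l$, with entries $\mathbb E[(\pi v)_i(\pi\vartheta)_j(\pi v)_k(\pi\vartheta)_l]$. If $\{i,j,k,l\}$ has $r$ elements, the entry is $1/(N)_r$ times a sum over $r$ distinct indices.

If every index in such a sum occurs at least twice, the sum is at most $1$ in absolute value, by Cauchy–Schwarz. An index that occurs once can be summed out using $v,\vartheta\perp\mathbf 1$, which leaves $r-1$ sums over $r-1$ distinct indices. The sums are thus bounded by $1$, $2$ and $6$ for $r=2,3,4$.

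A row contains $2$, $4(N-2)$ and $(N-2)(N-3)$ entries of these three types. Its absolute sum is at most $16/(N)_2$, and this bounds the operator norm of the matrix. ∎

### B.4 The filter for Theorem 4

We may assume that $N\ge4$, and rescale so that $\sigma=1$. All implied constants in the rest of this appendix are absolute.

The observer first adds $\mathcal N(0,\delta I)$ noise, obtaining $x'\sim\mathcal N(\theta,C)$ with $C=(c_s+\delta)I+\sigma_x^2R$. Let $w$ minimize $w^\top Cw$ subject to $w\cdot\mathbf 1=1$, and let $b$ be the minimum. Then $Cw=b\mathbf 1$, and
$$\delta|w|^2\le b,\qquad \frac{c_s+\delta}N\le b\le\sigma_x^2+\frac{c_s+\delta}N\le2.\tag{B.4}$$
Eq. (3.2) says that $(1+\delta)\rho\sigma_x^2=b-(c_s+\delta)/N$. Thus $0\le\rho\le1/(1+\delta)$. With $c$ and $\beta$ as in B.1, we get $(1+\delta)c\ge c_s+\delta$, and
$$b\le(1+\delta)\beta,\qquad 1+\delta-b\le(1+\delta)c.\tag{B.5}$$

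Given $\theta$, the average $w\cdot x'$ has variance $b$. It is independent of the residual $x'-(w\cdot x')\mathbf 1$, whose covariance is $C-b\mathbf 1\mathbf 1^\top$. By Eq. (B.5), the matrix
$$B=\frac{C-b\mathbf 1\mathbf 1^\top}{(1+\delta)c}\succeq0$$
has diagonal entries at most $1$. By Eq. (B.3), those of $a(B)$ are at least $1$. Divide each row of $a(B)$ by its diagonal entry, and call the result $A$. Then
$$A_{ii}=1,\qquad \|A\|\le3/2,\qquad ABA^\top\preceq I,$$
where $\|\cdot\|$ is the operator norm.

The observer adds noise to $w\cdot x'$ to bring its variance to $(1+\delta)\beta$. The observer also applies $A/\sqrt{(1+\delta)c}$ to the residual, adds $\mathcal N(0,I-ABA^\top)$ noise, and applies $P$. Given $\theta$, the results are independent, with
$$\hat u\sim\mathcal N\big(\bar\theta+\sqrt c\,w\cdot\vartheta,\ (1+\delta)\beta\big),\qquad \hat r\sim\mathcal N(J\vartheta,P),\qquad J=\frac{PA(I-\mathbf 1w^\top)}{\sqrt{1+\delta}} .$$

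For $v,\vartheta\perp\mathbf 1$ with $|v|\le1$,
$$|\pi v\cdot(J-I)\pi\vartheta|\le\delta|\vartheta|+|\pi v\cdot(A-I)\pi\vartheta|+|\pi v\cdot A\mathbf 1|\,|w\cdot\pi\vartheta| .$$
The matrix $A-I$ has zero diagonal. Both $\|A-I\|_F$ and $|A\mathbf 1|$ are at most $\frac32\sqrt N$, and $|w|^2\le2/\delta$. Since $(N\delta)^{-1/2}=\delta$, Lemma B and Cauchy–Schwarz give
$$\mathbb E_\pi|\pi v\cdot(J-I)\pi\vartheta|=O(\delta|\vartheta|).\tag{B.6}$$

### B.5 Proof of Theorem 4

Let $\ell=\sqrt{N\log N}$. The observer reports presence if $\hat r\notin K_{\hat u}$, or if $|\hat r|^2>N-1+4\ell$. The chi-square bounds of Laurent and Massart (2000) give
$$\mathbb P(\chi^2_{N-1}>N-1+4\ell)\le1/N,\qquad \mathbb P(\chi^2_{N-1}<N-1-2\ell)\le1/N.$$

**Target absent.** Here $\vartheta=0$. The law of $(\hat u,\hat r)$ is within $O(\delta)$, in total variation, of the law of $(u,r)$ under $U_\rho$. The false alarm rate therefore exceeds that under $U_\rho$ by at most $O(\delta)$.

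On target-present trials, exchangeability lets us replace $\theta$ by $\pi\theta$, with $\pi$ uniform and independent. We fix $\theta$ and average over $\pi$.

**Weak patterns, $|\vartheta|^2\le48\ell$.** Replace the law of $\hat u$ by $\mathcal N(\bar\theta,\beta)$. By Eq. (B.5), the cost in total variation is $O(\delta+|w\cdot\pi\vartheta|/\sqrt b)$. By Lemma B and Eq. (B.4), its mean is $O(\delta+\delta|\vartheta|)$.

For each fixed $u$, Eqs. (B.2) and (B.6) give
$$\mathbb E_\pi h_u(J\pi\vartheta)\le h_u(\vartheta)+O(\delta|\vartheta|).$$
Now integrate over $u\sim\mathcal N(\bar\theta,\beta)$. The miss probability exceeds that under $U_\rho$ by at most $O(\delta\sqrt\ell)$.

**Strong patterns, $|\vartheta|^2>48\ell$.** Apply Eq. (B.6) with $v=\vartheta/|\vartheta|$. By Markov's inequality, $\lambda:=|J\pi\vartheta|^2\ge|\vartheta|^2/4>12\ell$, except with probability $O(\delta)$.

Write $\hat r=J\pi\vartheta+G$ with $G\sim\mathcal N(0,P)$. Outside a further event of probability at most $1/N+e^{-\lambda/32}=O(\delta)$,
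$$|\hat r|^2=|G|^2+2G\cdot J\pi\vartheta+\lambda\ \ge\ N-1-2\ell+\lambda/2\ >\ N-1+4\ell .$$
Such patterns are thus missed with probability $O(\delta)$.

Averaging over $\theta$ and $T$ proves Eq. (3.1), because $\delta\sqrt\ell=N^{-1/12}(\log N)^{1/4}$. ∎

## Appendix C. Asymptotic analysis of the replacement task

We drop the subscript $N$ and set $S_k(v)=N^{-1/2}\sum_iH_k(v_i)$. Scalar functions act on vectors entry by entry. We use the standard identity
$$\mathbb E\,H_k\big(\lambda\tau+\sqrt{1-\lambda^2}\,G\big)=\lambda^kH_k(\tau),\qquad G\sim\mathcal N(0,1),\quad |\lambda|\le1.\tag{C.1}$$

### C.1 Whitening does not weaken the higher moments

Write $A^{\circ k}$ for the entrywise $k$th power of $A$. By Schur's theorems, entrywise products preserve positive semidefiniteness, and $\|A^{\circ k}\|\le\|A\|^k$. The next lemma is a relative of Fiedler's inequality $A\circ A^{-1}\succeq I$. See Horn and Johnson (1991, Ch. 5) for these results.

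**Lemma C.** *If $A$ is positive definite and $k\ge2$ is an integer, then $N^{-1}\sum_{i,j}A_{ij}^k\ge(N/\operatorname{tr}A^{-1})^k$.*

*Proof.* Let $D$ be the diagonal part of $A^{-1}$, and let $B=D^{1/2}AD^{1/2}$. Then $B^{-1}$ has unit diagonal, and so $B_{ii}\ge1$.

For a vector $v$, let $Y$ be the matrix $\operatorname{diag}(v)$ written in an orthonormal eigenbasis of $B^{-1}$, with eigenvalues $\lambda_i$. The arithmetic–geometric mean inequality gives
$$v^\top B^{\circ2}v=\sum_{i,j}\frac{Y_{ij}^2}{\lambda_i\lambda_j}\ge\sum_{i,j}Y_{ij}^2(3-\lambda_i-\lambda_j)=3|v|^2-2\operatorname{tr}\big(B^{-1}\operatorname{diag}(v)^2\big)=|v|^2 .$$
Thus $B^{\circ2}\succeq I$, and hence $B^{\circ k}\succeq I\circ B^{\circ(k-2)}\succeq I$. Evaluating this at the vector $D^{-k/2}\mathbf 1$ gives $\sum_{i,j}A_{ij}^k\ge\sum_iD_{ii}^{-k}$. Jensen's inequality finishes the proof. ∎

From now on, let $C=c_sI+\sigma_x^2R$ and $A=C^{-1/2}$, so that $\|A\|\le c_s^{-1/2}$. The matrix $C$ has trace $N\sigma^2$, and its largest eigenvalue is at least $N\sigma_x^2\bar\rho(R)$. Applying Cauchy–Schwarz to the other eigenvalues gives
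$$\operatorname{tr}A^{-1}\le\sigma\sqrt N+N\sqrt{\sigma^2-\sigma_x^2\bar\rho(R)} .$$
The quantities $N^{-1}\sum_{i,j}A_{ij}^k$ are bounded for each $k$. If $\bar\rho(R)\to\rho\le1$, each of their limit points $\alpha_k$ therefore satisfies
$$\alpha_k\ge(\sigma^2-\rho\sigma_x^2)^{-k/2},\qquad k\ge2.\tag{C.2}$$

We also define
$$b=\frac1{\mathbf 1^\top C^{-1}\mathbf 1},\qquad w=bC^{-1}\mathbf 1,\qquad f=\sqrt b\,A\mathbf 1,\qquad \Pi=I-ff^\top .$$
Then $|f|=1$, $w\cdot\mathbf 1=1$ and $c_s|w|^2\le b\le\sigma_x^2\bar\rho(R)+c_s/N$.

### C.2 Arbitrary correlations, $0<t<\infty$

Suppose that $n/\sqrt N\to t\in(0,\infty)$ and $\bar\rho(R)\to\rho$. Pass to a subsequence along which $b$ converges and $N^{-1}\sum_{i,j}A_{ij}^k\to\alpha_k$ for every $k\ge2$.

The observer computes $w\cdot x$ and $W=\Pi Ax+gf$, with $g$ an independent standard normal variable. This way of replacing the common mode by fresh noise follows Kotekal and Gao (2021). Condition on $m$, and put
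$$V=A(y+\xi)\sim\mathcal N(0,I),\qquad \Delta_j=-m-y_j,\qquad h=\sum_{j\in L}\Delta_jAe_j .$$
Then
$$w\cdot x=m+\sqrt b\,f\cdot V+T\sum_{j\in L}w_j\Delta_j,\qquad W=V+Th+qf,$$
where $q=g-f\cdot V-Tf\cdot h$.

For fixed numbers $a_j$, the sum $\sum_{j\in L}a_j$ has mean $\frac nN\sum_ja_j$ and variance at most $\frac nN\sum_ja_j^2$. Applying this conditionally on $y$ shows that $\sum_{j\in L}w_j\Delta_j=o_P(1)$ and $q=O_P(1)$.

We claim that, for each $k\ge2$,
$$S_k(W)=S_k(V)+T\,t\,\alpha_k\,c_s^{k/2}H_k(-m/\sqrt{c_s})+o_P(1).\tag{C.3}$$
In the proof, $\lesssim$ hides constants and powers of $\log N$.

**Bounds on the entries.** List the targets in random order, and let $h^l$ be the contribution of the first $l$ of them to $h$. With probability tending to one, all $|V_i|$ and $|\Delta_j|$ are $O(\sqrt{\log N})$.

Given such values, $|h^l|\lesssim\sqrt n$. Each entry $h_i^l$ is a sum of $l$ terms sampled without replacement. Its mean and its terms are $O(\sqrt{\log N})$, and the variances of the terms sum to $o(1)$. Bernstein's inequality holds for such sums (Hoeffding, 1963). It gives $\max_{i,l}|h_i^l|\le\log^2N$ with probability tending to one.

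**Interactions between targets.** Let $\Psi(v)=\sum_iH_k(v_i)$. The effect of an isolated target at $j$ is
$$D_j=\Psi(V+\Delta_jAe_j)-\Psi(V)=\sum_{r=1}^k\frac{\Delta_j^r}{r!}\big(A^{\circ r}H_k^{(r)}(V)\big)_j .\tag{C.4}$$
If the bounds above hold for $h^l$, Taylor's theorem gives
$$\big|\Psi(V+h^l+\Delta_jAe_j)-\Psi(V+h^l)-D_j\big|\lesssim\Big|\big(A[H_k'(V+h^l)-H_k'(V)]\big)_j\Big|+\sum_iA_{ij}^2|h_i^l| .$$
The next target is uniform over at least $N/2$ locations. Since $\|A\|$ is bounded, the average of the right side over these locations is $\lesssim|h^l|/\sqrt N\lesssim\sqrt{n/N}$. Summing over $l<n$ gives $\lesssim N^{1/4}$. By Markov's inequality,
$$\Psi(V+h)-\Psi(V)=\sum_{j\in L}D_j+o_P(\sqrt N).$$

**The sum of isolated effects.** Eq. (C.4) gives $\sum_jD_j^2\lesssim N$. Hence $\sum_{j\in L}D_j=n\bar D+o_P(\sqrt N)$.

The same equation bounds the squared gradient of $\bar D$, as a function of $(V,y)$, by a constant times
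$$N^{-1}\big(1+\max_i|V_i|+\max_j|\Delta_j|\big)^{2k}.$$
The Gaussian vector $(V,y)$ has a covariance of bounded norm, so the Gaussian Poincaré inequality gives $\operatorname{Var}\bar D\to0$.

Finally, $V_i+\Delta_jA_{ij}\sim\mathcal N(-mA_{ij},\,1-c_sA_{ij}^2)$. By Eq. (C.1),
$$\mathbb E\bar D=c_s^{k/2}H_k(-m/\sqrt{c_s})\;N^{-1}\sum_{i,j}A_{ij}^k .$$

**The term $qf$.** Adding $qf$ changes $\Psi$ by $q\,f\cdot H_k'(V+Th)$, up to a remainder $\lesssim1$. Because $k\ge2$, the $H_k'(V_i)$ are independent and centered, so $f\cdot H_k'(V)=O_P(1)$. The presence of $h$ changes this inner product by $\lesssim\sqrt n$. The total is $o_P(\sqrt N)$, which proves Eq. (C.3).

When $T=0$, the vector $W$ is standard normal and independent of $(m,f\cdot V)$. The central limit theorem and Eq. (C.3) now give, for each $K$ and each value of $T$,
$$\big(w\cdot x,\ (S_k(W))_{2\le k\le K}\big)\ \Rightarrow\ \big(m+z',\ (G_k+T\,t\,\alpha_kc^{k/2}d_k(m))_{2\le k\le K}\big).$$
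Here $z'$ is an independent centered normal variable with variance at most $\rho\sigma_x^2$.

Suppose that $\rho<1$. By Eq. (C.2), $\alpha_kc^{k/2}\ge1$. Dividing by these factors and adding noise reproduces, in the limit, the observations in Eq. (3.4) up to order $K$. Continuous randomized rules based on finitely many of these observations come arbitrarily close to the ideal error. Therefore
$$\limsup\mathcal E(R)\le\mathcal E_\infty(\rho,t).\tag{C.5}$$

If $\rho=1$, the same construction reproduces the moment terms for any $\rho'<1$, while the noise in $u$ has variance $\sigma_x^2$. In that case
$$\limsup\mathcal E(R)\le\mathcal E_\infty(\rho',t)+d_{\rm TV}\big(\mathcal N(0,1),\mathcal N(0,\rho')\big).\tag{C.6}$$

### C.3 Arbitrary correlations, $t=\infty$

Suppose that $n/\sqrt N\to\infty$. Let $Q=|\Pi Ax|^2-(N-1)$ and $B=A\Pi A$. Then $B\mathbf 1=0$, $\|B\|\le1/c_s$ and $\operatorname{tr}B\ge N/\sigma^2-1/c_s$.

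When $T=0$, we have $Q=O_P(\sqrt N)$. When $T=1$, condition on $(m,L)$. Then $Q$ has variance at most $2N+4m^2n/c_s$, and mean
$$m^2(P\mathbf 1_L)^\top B(P\mathbf 1_L)-c_s\sum_{j\in L}B_{jj}.$$
By Lemma B, the off-diagonal entries of $B$ contribute $O_P(n/\sqrt N)$ to this mean. The diagonal terms differ from their averages over $L$ by $O_P(\sqrt n)$. Hence
$$\frac Qn=\frac{\operatorname{tr}B}{N}\Big[m^2\Big(1-\frac nN\Big)-c_s\Big]+o_P(1).$$
Along any subsequence on which $n/N$ converges, the bracket has an almost surely nonzero limit. The rule that reports presence when $|Q|>n^{1/2}N^{1/4}$ then has vanishing error. Thus $\mathcal E(R)\to0$.

### C.4 Uniform correlations, $0\le t<\infty$

Fix $\rho\in[0,1)$, and suppose that $n/\sqrt N\to t<\infty$. We show that
$$\liminf\mathcal E(U_\rho)\ge\mathcal E_\infty(\rho,t).\tag{C.7}$$

Write $x=(m+z)\mathbf 1+\sqrt c\,\zeta$. Given $(m,z)$, the distractor entries of $\zeta$ are independent standard normals. By Eq. (C.1), a target entry has density $1+\gamma$ relative to $\mathcal N(0,1)$, where $\gamma=\sum_{k\ge1}d_k(m)H_k$. This function is bounded, because the target entry has variance strictly between $0$ and $1$. Let $\nu=\sum_{k\ge1}d_k(m)^2$. All expectations below are taken with $T=0$.

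We use the orthogonal expansion of symmetric statistics (Dynkin and Mandelbaum, 1983). The likelihood ratio of $(m,z,\zeta)$ is
$$\Lambda=\binom Nn^{-1}\sum_L\prod_{i\in L}(1+\gamma(\zeta_i))=\sum_j\frac{(n)_j}{(N)_j}Q_j,$$
where $Q_j$ is the $j$th elementary symmetric polynomial in the $\gamma(\zeta_i)$.

Given $m$, the $Q_j$ are orthogonal, with second moments $\binom Nj\nu^j$. The coefficient of $Q_j$ is at most $(n/N)^j$. If $t>0$, its ratio to this bound tends to one for each fixed $j$. For every $t<\infty$, dominated convergence therefore shows that $\Lambda-\prod_i(1+\frac nN\gamma(\zeta_i))\to0$ in conditional mean square.

Expanding the logarithm of this product and applying the central limit theorem gives
$$\big(m,S_1(\zeta),\dots,S_K(\zeta),\Lambda\big)\Rightarrow(m,G_1,\dots,G_K,\Lambda_\infty),$$
where
$$\Lambda_\infty=\exp\sum_{k\ge1}\big(t\,d_k(m)G_k-\tfrac12t^2d_k(m)^2\big).$$

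Fix $\eta>0$. Truncating the series and capping the exponential gives a bounded continuous function $F=F(m,G_1,\dots,G_K)$ with $\mathbb E|F-\Lambda_\infty|<\eta$. Put
$$F_N=F\big(m,S_1(\zeta),S_2(P\zeta),\dots,S_K(P\zeta)\big).$$
For $k\ge2$ we have $S_k(P\zeta)=S_k(\zeta)+o_P(1)$, by the argument used for the term $qf$ in C.2. Hence $\limsup\mathbb E(F_N-\Lambda)_+\le\eta$, and
$$\mathcal E(U_\rho)=\mathbb E\min\{1-p,\ p\,\mathbb E[\Lambda\mid x]\}\ge\mathbb E\min\{1-p,\ p\,\mathbb E[F_N\mid x]\}-\eta-o(1).$$

Observing $x$ amounts to observing $P\zeta$ and $\bar x=m+z+\sqrt{c/N}\,S_1(\zeta)$. The vector $P\zeta$ is independent of $(m,z,S_1(\zeta))$. There are two cases:

- If $\rho_s>0$, the law of $(m,S_1(\zeta))$ given $\bar x$ is Gaussian. Its regression coefficients and covariance converge to those of $(m,G_1)$ given $u$.
- If $\rho_s=0$, then $m=0$ and $d_1(0)=0$, so $F$ depends only on $G_2,\dots,G_K$.

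In both cases, $\mathbb E[F_N\mid x]\Rightarrow\mathbb E[F\mid u,G_2,G_3,\dots]$. This limit is within $\eta$ in mean of $\mathbb E[\Lambda_\infty\mid u,G_2,G_3,\dots]$, which is the likelihood ratio for Eq. (3.4). Letting $\eta\to0$ proves Eq. (C.7).

### C.5 Proof of Theorem 6

It suffices to consider subsequences along which $n/\sqrt N\to t$ and $\bar\rho(R)$ converges.

- If $t=\infty$, then $\mathcal E(R)\to0$ for every sequence of correlation matrices, by C.3. All three parts follow.
- If $t=0$, Eq. (C.7) shows that $\mathcal E(U_\rho)\to\min(p,1-p)$ for every $\rho\in[0,1)$. No ideal observer has a larger error, so all three parts follow.
- If $0<t<\infty$, Eqs. (C.5) and (C.7) give (a), and taking $R=U_\rho$ gives (c). The first statement in (b) follows from (a) or, when $\bar\rho(R)\to1$, from Eqs. (C.6) and (C.7) with $\rho'\uparrow1$.

It remains to prove the second statement in (b) when $0<t<\infty$. If $\rho_s=0$, then $m=0$ and each $|d_k(0)|$ is nondecreasing in $\rho$. Hence $\mathcal E_\infty(\rho,t)\le\mathcal E_\infty(0,t)$, and the same bounds give $\limsup\,[\mathcal E(R)-\mathcal E(I)]\le0$. ∎
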